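# Racing Mixed Input Hyperparameters on the Fly: Near-Optimal Additive Overhead for Population Based Training under a Drift Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Population based training aims to find a good hyperparameter schedule in roughly the wall-clock time needed to run it. Its regret guarantees do not establish this, because they compare single steps along the algorithm's own trajectory. We prove such a guarantee under a drift condition. Suppose training has $V$ stages, and in each stage some set of configurations makes steady expected progress from every checkpoint of that stage, at a rate that reaches the target in $T$ steps. Scores may misstate progress by $H$ steps, and all other configurations may behave arbitrarily. With $B$ workers, where $B$ is at least polylogarithmic, our algorithm reaches the target with high probability in wall-clock time $T+\tilde O(HV+HV/(\alpha B))$. Here $\alpha$ is a lower bound on the prior probability of each good set. The algorithm only compares scores and applies to any mixed search space. A lower bound matches the overhead up to logarithmic factors. In contrast, truncation selection at a fixed interval can incur overhead $\Omega(\sqrt{HT})$ whatever its explore step.

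## 1 Introduction

Reinforcement learning (RL) agents are sensitive to their hyperparameters, and the best values change as an agent improves. Population Based Training (PBT, [1]) trains several agents at once, copies the weights of strong agents, and tries new hyperparameters on the copies. Its appeal is that the search for a schedule seems to take no longer than one training run.

Population Based Bandits (PB2, [2]) gave this approach a regret analysis. Parker-Holder, Nguyen, Desai and Roberts [3] extended it to mixed categorical and continuous inputs. For $C$ categories, $V$ change points and $B$ agents, the categorical part of their bound is $\tilde O(V\sqrt{CT/B})$.

They connect regret to final performance by treating the best available gain in each round as a constant. But gains depend on the weights, and the weights depend on earlier choices. A small regret therefore need not mean that the population keeps up with a good schedule run from the start.

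We study that comparison directly: *how much wall-clock time does a population lose by not knowing the schedule?*

**Table 1.** Related guarantees.

| Approach | Benchmark | Setting | Excess over benchmark |
|---|---|---|---|
| PB2 family [2, 3] | best one-step gains | time-varying bandit | order $\sqrt T$ or more |
| Probing [7] | best fixed action | rewards unaffected by past choices | independent of $T$ |
| Hyper-heuristics [10, 11] | optimal runtime | specific test functions | $o(T)$ |
| This work | certified time to target | any training process with a drift certificate; polylogarithmic population | polylogarithmic in $T$ |

Our contributions are as follows.

**Algorithmic.** We introduce PB-Race. With a polylogarithmic population, it matches the time promised by an unknown drift certificate, with leading constant one and an additive overhead (Theorem 1). The certificate constrains only the good configurations. If the schedule keeps returning to $k$ good sets and the population is $k$ times the threshold, the search for each set is paid for only once.

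**Limits.** The overhead is optimal up to logarithmic factors (Theorem 4). No explore step can attain it under truncation selection at a fixed interval (Theorem 5), so the exploit step has to change.

## 2 Related Work

The regret approach of [2, 3] was extended to larger search spaces in [4]. The greediness of PBT is a recognized problem [5]. Chebykin, Alderliesten and Bosman [6] examine it across PBT variants and find the Bayesian ones greedier. We do not claim the observation that one-step gains can mislead as new.

Keeping the best of several actions is known to reduce regret. Bhaskara et al. [7] obtain horizon-independent bounds for full-information learning and independent stochastic arms; see also [8, 9]. In those models the rewards do not depend on past choices, and each round's winner is a real gain. Here a leading checkpoint may stall, a good configuration may start slowly, and scores have no known scale.

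In evolutionary computation, Lissovoi, Oliveto and Warwicker [10] and Doerr, Oliveto and Warwicker [11] show that on-the-fly operator selection attains the optimal leading constant on LeadingOnes. These results are the closest to ours in aim. Our assumption is a form of the additive drift condition used in that literature [12]. Generic restart and early stopping schemes [13, 14] apply broadly but lose multiplicative factors.

We borrow four ideas. Cloning promising runs goes back at least to Aldous and Vazirani [15]. Upweighting candidates that beat a random sample is due to Clarkson [16]. Dyadic covers of time come from adaptive online learning [17]. Paying once for a recurring expert is the goal of Bousquet and Warmuth [18].

## 3 The Case for Time to Target

### 3.1 Training Background

A *checkpoint* $\theta$ contains the weights, the optimizer state and anything else that affects training. It also contains its reported *score* $F(\theta)\in\mathbb R$, which may be noisy.

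A *configuration* $z$ lies in an arbitrary search space with a prior $\pi$ that we can sample. For example, $z$ may be a data augmentation together with continuous parameters specific to it. One training step draws $\theta'\sim P_z(\theta,\cdot)$ from an unknown Markov kernel. All sets and maps are assumed measurable.

Training starts at $\theta_0$. In each unit of wall-clock time, each of $B$ workers chooses an existing checkpoint and a configuration, takes one step with fresh randomness, and observes the new score. Copying and communication are free.

### 3.2 Drift Certificates

**Definition.** A *certificate* consists of:

- a strictly increasing *clock* $A$ with $A(F(\theta_0))=0$, and an integer *tolerance* $H\ge1$;
- thresholds $0=a_0<\dots<a_V=T$, where *stage* $v$ is the set of checkpoints with $A(F(\theta))\in[a_{v-1},a_v)$;
- *good sets* $G_1,\dots,G_J$ with $\pi(G_j)\ge\alpha_j>0$, such that each stage uses one of them and each is used.

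For every stage $v$ and every $z$ in its good set, there must be a function $\Psi$ on checkpoints with $|\Psi-A\circ F|\le H$ and

$$\mathbb E_{\theta'\sim P_z(\theta,\cdot)}\min\{\Psi(\theta')-\Psi(\theta),\,H\}\ \ge\ 1\tag{1}$$

whenever $A(F(\theta))\in[a_{v-1}-3H,a_v)$. If $z$ never lowers the score of a checkpoint in stage $v$, then (1) is required only in stage $v$.

The *target* is a checkpoint with $A(F(\theta))\ge T$.

The clock converts scores into training time, and $\Psi$ is the true progress. The gap between them allows for evaluation noise and for warm-up after a change of configuration.

The *span* of $G_j$ consists of the stages from its first use to its last. The *width* $k$ is the largest number of spans containing one stage, so $k\le J$. Good sets may coincide, so one can always take $J=V$ and $k=1$.

## 4 Population Based Racing

PB-Race takes a horizon $N$, a confidence level $\delta\in(0,1)$ and an integer round length $w$. One *round* is $w$ steps. Put

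$$L=\lceil\log_2(4NB/\delta)\rceil,\qquad K=\lfloor B/(22L)\rfloor .$$

A *run* trains with a fixed configuration. Its *record* is the best checkpoint it has visited, including its start. A *heat* is a group of runs from a common checkpoint: $4KL$ *racers* and $K$ *witnesses*. A *dyadic interval* is $[s,s+2^i]\subseteq[0,2^L]$ with $i\ge0$ and $s$ a multiple of $2^i$. Ties are broken by a fixed rule.

> **Algorithm 1: PB-Race**
>
> **Initialize** the root to $\theta_0$ and the archives $\mu_1,\dots,\mu_L$ to $\pi$. Repeat the following *epoch*, counting rounds from its start.
>
> 1. **Explore.** Every run in this epoch draws its configuration independently from $p=\frac12\pi+\frac1{2L}\sum_i\mu_i$.
> 2. **Race.** Start the *main heat* at the root. Let $r(m)$ be the best record score of its racers after $m$ rounds.
> 3. **Challenge.** For each dyadic interval $[s,s']$, run $K$ *challengers* from time $s$ to $s'$, starting at the best record of the main racers at time $s$. Let $b(m)$ be the best record score of any challenger by time $m$.
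> 4. **Relay.** At every time $m\ge1$, start a three-round heat at the checkpoint attaining $b(m)$.
> 5. **Exploit.** *Close* the epoch at the first $t\ge4$ with $b(t-3)>r(t)$. The new root is the best racer record of the relay started at $t-3$.
> 6. **Credit** three configurations $z_1,z_2,z_3$: that of the challenger attaining $b(t-3)$, that of the best main witness at time $t$, and that of the best witness in this relay. For every $i$, set
> $$\mu_i\leftarrow(1-2^{-i})\mu_i+2^{-i}(\delta_{z_1}+\delta_{z_2}+\delta_{z_3})/3 .$$

At most four heats and $K(L+1)$ challengers are active at once, so $22KL\le B$ workers suffice.

An epoch closes only when a challenger is three rounds ahead of the racers. Such a lead can be verified by comparisons alone, but only three rounds later. The relay keeps training during that wait.

If the main heat and the relay each lose at most one round against the clock, the epoch gains a round overall. This gain pays for diluting the archives with useless configurations. If either loses more, a good configuration has a proportionate chance of being credited.

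## 5 Efficient Tuning of Continuous and Categorical Variables

### 5.1 Main Theoretical Results

**Theorem 1.** There is an absolute constant $c\ge1$ with the following property. Suppose a certificate of width $k$ exists, $3H\le w\le6H$, and $B\ge ckL^4$. Let

$$\Delta=cH\Big(VL+JL^2+\frac{L^5}{B}\sum_{j=1}^J\frac1{\alpha_j}\Big).$$

If $T+\Delta\le N$, then with probability at least $1-\delta$, PB-Race reaches the target within wall-clock time $T+\Delta$.

All proofs are in the Appendix. The notation $\tilde O$ hides powers of $L$. For $C$ categories under the uniform prior, the overhead is $\tilde O(H(V+JC/B))$. If there are also $d$ continuous parameters in $[0,1]$, a good set consisting of one category and a box of side $\varepsilon$ has $\alpha_j=\varepsilon^d/C$. The two kinds of variables may interact in any way.

The algorithm needs no knowledge of the certificate except $H$. If $H$ is unknown, divide the workers among copies with $w=3\cdot2^i$, $0\le i\le\lceil\log_2N\rceil$. This costs one more factor of $L$ in the population.

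The proof also allows $\pi$ to be chosen anew at the start of each epoch, provided $\pi(G_j)\ge\alpha_j$ always holds. Half of its mass can therefore go to a model-based proposal such as those of [3], at the price of halving each $\alpha_j$.

### 5.2 Two Sources of Certificates

The first source is the premise behind copying weights: a better agent stays better.

**Corollary 2.** Suppose there are $C$ configurations, $\pi$ is uniform, and training is deterministic, with step maps $\Phi_z$ satisfying

$$F(\theta)\ge F(\theta')\ \Longrightarrow\ F(\Phi_z\theta)\ge F(\Phi_z\theta').$$

Let $T$ be the length of the shortest schedule with at most $V$ constant pieces that reaches a given score. Then Theorem 1 applies with $H=1$ and width one, giving time $T+\tilde O(V+VC/B)$. Against the shortest such schedule with at most $k$ distinct configurations, it applies with width at most $k$, giving time $T+\tilde O(V+kC/B)$.

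The second source is an expected improvement inequality of the kind used in convergence proofs.

**Corollary 3.** Let $Q$ be the true performance and $y^*$ a target score. Let $g$ be positive and nonincreasing on an interval containing all values of $Q$ and $F$, and put $A(y)=\int_{F(\theta_0)}^y ds/g(s)$. Suppose $|A\circ Q-A\circ F|\le H$. Suppose also that, wherever (1) is required, the good configurations satisfy

$$\mathbb E[Q(\theta')-Q(\theta)]\ge g(Q(\theta)),\qquad A(Q(\theta'))\le A(Q(\theta))+H\ \text{ a.s.}$$

Then Theorem 1 applies with $T=\int_{F(\theta_0)}^{y^*}ds/g(s)$.

In this setting a single run of the good schedule can fluctuate by order $\sqrt T$. The high-probability bound for the population has no such term.

## 6 Limits of Population Based Tuning

### 6.1 The Overhead Is Necessary

**Theorem 4.** Let $B,C,H$ and $J\le V$ be positive integers, and let $T$ be a positive multiple of $V$. For every algorithm with $B$ workers there is a deterministic problem with $C$ configurations and a width-one certificate with parameters $T,V,J,H$ and $\alpha_j=1/C$, on which, with probability at least $1/2$, reaching the target takes time at least

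$$T-V+\max\{VH,\ JHC/(4B)\}.$$

For $H\ge2$ this is at least $T+H(V+JC/B)/10$. In the range of Theorem 1, the optimal overhead is therefore

$$\tilde\Theta\big(H(V+JC/B)\big).$$

The same holds in continuous spaces with $C=1/\alpha$, by dividing the space into $C$ cells of equal prior mass.

### 6.2 A Better Explore Step Is Not Enough

*Periodic truncation* is the exploit rule of [2, 3]. It starts $B$ agents at $\theta_0$. Every $t_{\rm ready}$ steps, it overwrites the $q<B$ lowest-scoring agents with copies of survivors and gives them new configurations. Survivors keep theirs.

**Theorem 5.** Let $2\le H\le T$ and $C\ge2B$. Fix $t_{\rm ready}$, $q$ and the distribution of the initial configurations. There is a deterministic problem with $C$ configurations and a one-stage certificate with parameters $T,H$ on which, for every explore rule, periodic truncation takes time at least $T+\frac12\sqrt{HT}$ with probability at least $1/2$.

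When $C=2B$ and $B\ge cL^4$, PB-Race has overhead $\tilde O(H)$ on the same problem.

### 6.3 Discussion

The guarantee concerns wall-clock time, and total computation is up to $B$ times larger. Our constants and logarithmic powers are large, so the theorem does not cover the four-agent populations of [3]. We report no experiments.

The certificate must hold from every checkpoint with the relevant score. It excludes configurations that improve the score while causing hidden damage worth much more than $H$ steps. Some restriction is unavoidable, since Theorem 4 with $H=T$ gives a slowdown of order $C/B$. That theorem also shows that the dependence on $1/\alpha$, which can be exponential in the dimension, cannot be removed without further structure.

## 7 Conclusion and Future Work

Under a drift certificate, a polylogarithmic population can find a mixed input schedule while running it. The overhead is additive, nearly optimal, and grows only polylogarithmically with the length of training. We leave open whether a constant population suffices, and which structure on the continuous variables would replace $1/\alpha$ by a polynomial in their number.

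## Appendix A: Theoretical Results

### A.1 Notation

Sections A.1–A.4 assume the hypotheses of Theorem 1. PB-Race only compares scores, so we identify the score of $\theta$ with $A(F(\theta))/w$. One round is then worth one unit. Put

$$U=12L,\qquad \rho=\frac1{400L},\qquad n^*=\lfloor(T+\Delta)/w\rfloor .$$

Since $T+\Delta\le N$, we have $J\le V\le N$, $\alpha_j\ge1/(NB)$ and $n^*\le N<2^L$.

We run the algorithm for exactly $n^*$ rounds, even past the target. The last epoch may be *cut off* without closing. Within an epoch we use the following notation.

| Symbol | Meaning |
|---|---|
| $t$ | length of the epoch |
| $a$ | score of the root |
| $a'$ | score of the next root, or $r(t)$ if the epoch is cut off |
| $\ell=t-(a'-a)$ | lag of the epoch |
| $X(m)=m-(r(m)-a)$ | lag of the main racers |
| $X'=3-(a'-b(t-3))$ | lag of the relay, if the epoch closes |

Records never decrease, so $X(0)=0$, $X(m+1)\le X(m)+1$ and $X'\le3$. In a closed epoch, $b(t-3)>r(t)$ gives

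$$\ell<X(t)+X'-3.\tag{2}$$

Hence $\ell\le X(t)$ in every epoch. An epoch *meets* a stage if $[a,a']$ intersects that stage's range of scores. Let $E_j$ be the set of epochs that meet the span of $G_j$. These epochs are consecutive.

For the analysis, first sample the main racers for all time. Then sample the challengers of all dyadic intervals, whether or not the epoch lasts that long. Given the racers, the challengers are independent.

For challenger $i$, let $\tau_i$ be the first time $m+3$ such that its record at time $m$ exceeds $r(m+3)$, or $\infty$ if there is none. Unless cut off, the epoch closes at $\min_i\tau_i$, and a unique minimizer is credited. Witnesses and relays do not affect $t$, so we sample them afterwards.

### A.2 Runs and Heats

**Lemma 6.** Start a run at a checkpoint of score $y$ in stage $v$, with a configuration good for that stage. Let $R(m)$ be its record score after $m$ rounds. Let $f(1),\dots,f(n)$ be numbers below $a_v/w$ such that

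$$f(m)\le y+m+2U+3\ \text{ for all }m,\qquad f(n)<y+n-1 .$$

Then, with probability at least $2\rho$, $R(m)>f(m)$ for some $1\le m\le n$.

*Proof.* Let $\vartheta_0,\vartheta_1,\dots$ be the run, and define

$$M_i=\sum_{l=1}^i\big(\min\{\Psi(\vartheta_l)-\Psi(\vartheta_{l-1}),H\}-1\big).$$

Since $|\Psi-A\circ F|\le H$,

$$A(F(\vartheta_i))\ge wy+i+M_i-2H.\tag{3}$$

Put $u=2U+4$. Let $\sigma$ be the first $i$ at which one of the following holds:

- (a) $M_i<-H$;
- (b) $M_i\ge(u+1)w+2H$;
- (c) $A(F(\vartheta_i))\ge a_v$;
- (d) $i=nw$.

By (3), before $\sigma$ the run stays where (1) applies. The stopped process is therefore a submartingale, and $\mathbb EM_\sigma\ge0$. Its increments are at most $H$, so $M_\sigma\le(u+1)w+3H\le(6u+9)H$.

Let $P$ be the probability that (a) fails at $\sigma$. Then $0\le P(6u+9)H-(1-P)H$, so

$$P\ge\frac1{6u+10}=\frac1{144L+34}\ge2\rho .$$

Suppose (a) fails, and let $m=\lceil\sigma/w\rceil$. In case (b), (3) gives $R(m)\ge y+m+u>f(m)$. In case (c), $R(m)\ge a_v/w>f(m)$. In case (d), (3) and $w\ge3H$ give $R(n)\ge y+n-1>f(n)$. ∎

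A *fresh run* for a heat starts at the same checkpoint with $z\sim p$. It *wins at time $m$* if its record then strictly exceeds every racer's record. The heat is *sharp at $m$* if, given its racers, a fresh run wins at $m$ with probability at most $1/(2K)$.

**Lemma 7.** For fixed $m$, a heat fails to be sharp at $m$ with probability at most $e^{-2L}$. Condition on racers for which it is sharp. If a fresh run has $z\in G$ and wins at $m$ with probability at least $\beta$, then the best witness at $m$ has its configuration in $G$ with probability at least $K\beta/2$.

*Proof.* Let $\varphi(y)$ be the probability that a fresh record at time $m$ exceeds $y$. Each racer's record $R$ independently satisfies $\varphi(R)\le1/(2K)$ with probability at least $1/(2K)$. One such racer makes the heat sharp. The failure probability is at most $(1-1/(2K))^{4KL}\le e^{-2L}$.

In a sharp heat, the probability that exactly one witness wins and its configuration lies in $G$ is at least $K\beta(1-1/(2K))^{K-1}\ge K\beta/2$. ∎

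### A.3 Lag Produces Credit

A dyadic interval $[s,s']$ is a *trial of stage $v$* if $r(s)$ and $r(s')$ lie in stage $v$ and

$$X(s')-X(s)>4,\qquad X(m)\ge X(s)-U\ \text{ for all }m\in[s,s'].$$

Trials are determined by the main racers. A trial is *passed* if $s'<t$.

**Lemma 8.** Let $0\le m_0\le m_1\le t$, with $r(m_0)$ and $r(m_1)$ in stage $v$. If the epoch has $S_v$ passed trials of stage $v$, then $X(m_1)-X(m_0)<U(S_v+2)$.

*Proof.* Let $n=\lfloor(X(m_1)-X(m_0))/U\rfloor$. We may assume $n\ge1$. For $0\le i<n$, put $x_i=X(m_0)+iU$. Let $u_i'$ be the first time after $m_0$ with $X\ge x_i+9L$, and let $u_i$ be the last time in $[m_0,u_i']$ with $X\le x_i$.

Since $X$ rises by at most one per round, its values on $[u_i,u_i']$ lie in $(x_i-1,x_i+9L+1)$. These ranges have length at most $U$ and are pairwise disjoint. Hence the time intervals are pairwise disjoint too.

Each $[u_i,u_i']$ splits into at most $2L$ dyadic intervals. On one of them $X$ rises by at least $9/2$, and that one is a trial. Of these $n$ disjoint trials, at most one ends at $t$. Thus $n\le S_v+1$. ∎

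Fix a good set $G=G_j$, and call a stage that uses it a *$G$-stage*. For one epoch define:

- $S$, the number of passed trials of $G$-stages.
- $W$, the indicator that the epoch closes, $a$ and $r(t)$ lie in the same $G$-stage, $X(t)>1$, $\min_{m\le t}X(m)\ge-2U$, and the main heat is sharp at $t$.
- $W'$, the indicator that the epoch closes, $b(t-3)$ and $a'$ lie in the same $G$-stage, $X'>1$, and the selected relay is sharp after its three rounds.
- $h$, the number of the three credited configurations that lie in $G$, if the epoch closes and belongs to $E_j$. Otherwise $h=0$.

Put

$$Y=S+W+W',\qquad \beta=\rho\,p(G),\qquad Z=\frac{2h}{K\beta}.$$

**Lemma 9.** Given the history before the epoch, $\mathbb EY\le\mathbb EZ$. Also $\Pr(S\ge n)\le e^{-K\beta n}$ for every integer $n\ge1$.

*Proof.* Condition also on the main racers. We treat the three credits in turn. Every crediting event below occurs in an epoch that meets a $G$-stage, so it counts towards $h$.

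*The challenger.* For a trial $[s,s']$ of a $G$-stage, apply Lemma 6 with $y=r(s)$, $n=s'-s-3$ and $f(m)=r(s+m+3)$. The definition of a trial gives the hypotheses. So each of its $K$ challengers has $z\in G$ and $\tau_i\le s'$ with probability at least $\beta$.

If $S\ge n$, this fails for every challenger of the $n$ earliest-ending such trials. Independence gives the tail bound.

Now take such a trial with $\Pr(t>s')>0$, and one of its challengers $i$. Consider the event that $i$ has $z\in G$ and $\tau_i\le s'$, while every other challenger of the epoch has $\tau>s'$. By independence, its probability is at least $\beta\Pr(t>s')$. On this event $i$ is the unique minimizer and is credited. These events are disjoint for different challengers.

If the root lies in a $G$-stage, let $t_0$ be the least $m$ such that a challenger of $[0,2^L]$ has $z\in G$ and $\tau\le m$ with probability at least $\beta$. Otherwise, or if there is no such $m$, put $t_0=\infty$. The preceding argument applies to these $K$ challengers with $t_0$ in place of $s'$. They were not counted before, since $[0,2^L]$ is never passed. Summing,

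$$\Pr(z_1\text{ counts towards }h)\ge K\beta\,\big(\mathbb ES+\Pr(t>t_0)\big).\tag{4}$$

*The main witness.* Condition further on all challengers, which determines $t$ and $W$. Suppose $W=1$ and $t\le t_0$. Apply Lemma 6 with $y=a$, $n=t$ and $f(m)=r(\min\{m+3,t\})$.

With probability at least $2\beta$, a fresh run has $z\in G$ and either would have $\tau\le t-1$ as a challenger, or wins at time $t$. The first alternative contributes less than $\beta$, because $t-1<t_0$. So the second contributes at least $\beta$, and Lemma 7 gives

$$\Pr(z_2\text{ counts towards }h)\ge\tfrac12K\beta\Pr(W=1,\ t\le t_0).\tag{5}$$

*The relay witness.* Condition also on the racers of the selected relay, and suppose $W'=1$. Then $a'<b(t-3)+2$. Apply Lemma 6 with $y=b(t-3)$, $n=3$ and $f\equiv a'$, followed by Lemma 7:

$$\Pr(z_3\text{ counts towards }h)\ge\tfrac12K\beta\Pr(W'=1).\tag{6}$$

Adding (4)–(6) gives $\mathbb Eh\ge\frac12K\beta\,\mathbb EY$. ∎

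Write $Y_e^j,Z_e^j,h_e^j$ for these variables in epoch $e$, and set them to zero after the last epoch. Since $p(G_j)\ge\alpha_j/2$, we always have

$$\frac1{K\beta}\le\lambda_j:=\frac{800L}{K\alpha_j}.$$

Put $D_j=2+6L\lambda_j$.

**Lemma 10.** For each $j$, with probability at least $1-e^{-L}-Ne^{-2L}$,

$$\sum_eY_e^j\le2\sum_eZ_e^j+5LD_j .$$

*Proof.* Drop the index $j$, and put $\bar Y_e=\min\{Y_e,D\}$. By the tail bound in Lemma 9, $S\le2L\lambda$ in all of the at most $N$ epochs, except with probability $Ne^{-2L}$. On that event $\bar Y_e=Y_e$ for all $e$. Also $Z_e\le6\lambda\le D$.

Let $\xi_e=(\bar Y_e-2Z_e)/(5D)$. Then $\xi_e\le1$ and $\xi_e^2\le(\bar Y_e+4Z_e)/(25D)$, so

$$\exp(\xi_e)\le1+\xi_e+\xi_e^2\le1+\frac{6(\bar Y_e-Z_e)}{25D}.$$

By Lemma 9, the conditional expectation of the right side is at most one. Hence $\mathbb E\exp(\sum_e\xi_e)\le1$. Markov's inequality gives $\sum_e\xi_e\le L$ except with probability $e^{-L}$. ∎

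### A.4 The Archives and the Main Theorem

Let $c_1=12\cdot72\cdot1600$ and $\Gamma=K/(c_1kL^2)$. For $c\ge44c_1$ we have $K\ge B/(44L)$ and $\Gamma\ge L$.

**Lemma 11.** On every sample path, for each $j$,

$$72L\sum_eZ_e^j\le\frac{|E_j|}k+L+\frac{c_1L^3}{K\alpha_j}.$$

*Proof.* Drop the index $j$. Let $\kappa=2^{-i}$ be the largest archive rate not exceeding $\Gamma\alpha$. It exists because $\Gamma\alpha\ge1/(NB)\ge2^{-L}$, and it satisfies $1/\kappa\le2+2/(\Gamma\alpha)$.

Let $x_e=\alpha+\mu_i(G)/L$ at the start of epoch $e$. Then $\alpha\le x_e\le2$ and $p(G)\ge x_e/2$. The archive update gives

$$x_{e+1}\ge(1-\kappa)x_e+\frac{\kappa h_e}{3L}\ge(1-\kappa)\,x_e\Big(1+\frac{\kappa h_e}{3Lx_e}\Big).$$

This also holds for a cut-off epoch, where $h_e=0$ and nothing is updated.

Take logarithms and sum over the consecutive epochs in $E$. We use $\ln(1-\kappa)\ge-2\kappa$, $\ln(1+y)\ge y/(1+y)$, $h_e\le3$ and $\ln(2/\alpha)\le L$ to obtain

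$$\sum_{e\in E}\frac{\kappa h_e}{3(Lx_e+\kappa)}\le2\kappa|E|+L .$$

Since $Lx_e+\kappa\le2\Gamma x_e$,

$$\sum_{e\in E}\frac{h_e}{x_e}\le12\Gamma|E|+12L\Big(\Gamma+\frac1\alpha\Big).$$

Finally, $Z_e\le1600Lh_e/(Kx_e)$, so $72LZ_e\le h_e/(12k\Gamma x_e)$. Also $Z_e=0$ outside $E$. Summing proves the claim. ∎

**Proof of Theorem 1.** Consider the event that every main heat is sharp at times $1,\dots,N$, every selected relay is sharp at its end, and Lemma 10 holds for every $j$. It fails with probability at most

$$2N^2e^{-2L}+N(e^{-L}+Ne^{-2L})\le\delta .$$

Work on this event, and suppose the target has not been reached after $n^*$ rounds.

Call an epoch *interior* if it closes and $a,a'$ lie in the same stage. Let $n_{\rm int}$ be the number of interior epochs.

*Interior epochs.* Use $S,W,W'$ for the good set of the epoch's stage. Suppose $X(t)>1$. Then either $W=1$, or $X$ has dipped below $-2U$, in which case Lemma 8 gives $S\ge1$. Either way $S+W\ge1$, and Lemma 8 on $[0,t]$ gives $X(t)<U(S+2)\le3U(S+W)$.

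So in all cases $X(t)\le1+3U(S+W)$. Similarly $X'\le1+2W'$. By (2),

$$\ell\le-1+36L\sum_jY_e^j .$$

*Other epochs.* Split $[0,t]$ according to the stage containing $r(m)$. Apply Lemma 8 to each part, and note that $X$ rises by at most one between consecutive parts. This gives

$$\ell\le X(t)\le25L\cdot\#\{\text{stages met}\}+36L\sum_jY_e^j .$$

Each stage is met by at most two non-interior epochs: one whose root is below it, and one whose root is in it.

*Summation.* Every stage lies in at most $k$ spans, so $\sum_j|E_j|\le k(n_{\rm int}+2V)$. The lags telescope to $n^*$ minus the final value of $a'$, which is below $T/w$. By Lemmas 10 and 11,

$$\begin{aligned}
n^*-\frac Tw&<-n_{\rm int}+50LV+36L\sum_j\sum_eY_e^j\\
&\le-n_{\rm int}+50LV+\sum_j\Big(\frac{|E_j|}k+L+\frac{c_1L^3}{K\alpha_j}+180L^2D_j\Big)\\
&\le c_2\Big(VL+JL^2+\frac{L^5}B\sum_j\frac1{\alpha_j}\Big),
\end{aligned}$$

where $c_2$ is an absolute constant independent of $c$. In the last line, $n_{\rm int}$ has cancelled.

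On the other hand, $n^*-T/w>\Delta/(6H)-1$. For $c\ge\max\{44c_1,6(c_2+1)\}$ this is a contradiction. ∎

### A.5 The Corollaries

From here on, scores are no longer rescaled.

**Proof of Corollary 2.** Let $s_0,\dots,s_T$ be the scores along a shortest schedule in the class considered. If $s_n\le s_{n-1}$, deleting step $n$ cannot lower any later score, by order preservation. Nor does it add pieces or configurations. So the scores are strictly increasing.

Choose a strictly increasing $A$ with $A(s_n)=n$. Let the stages be the constant pieces of the schedule, and take $\Psi=\lfloor A\circ F\rfloor$. If $s_n\le F(\theta)<s_{n+1}$, the configuration of step $n+1$ takes $\theta$ to a score of at least $s_{n+1}$. It therefore raises the score, and (1) holds with $H=1$.

Use one singleton good set per piece for the first claim, and one per distinct configuration for the second. ∎

**Proof of Corollary 3.** Take $\Psi=A\circ Q$. The function $A$ is convex and has subgradient $1/g(y)$ at $y$. Hence

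$$\mathbb E[\Psi(\theta')-\Psi(\theta)]\ge\frac{\mathbb E[Q(\theta')-Q(\theta)]}{g(Q(\theta))}\ge1 .$$

The increment is at most $H$, so the truncation in (1) has no effect. ∎

### A.6 Lower Bounds

**Proof of Theorem 4.** Let $m=T/V$, and let stage $v$ contain the scores in $[(v-1)m,vm)$. Draw configurations $z_1^*,\dots,z_J^*$ independently and uniformly, and put $z_v^*=z_J^*$ for $v>J$.

A checkpoint is an integer score $y$ with a hidden counter $n\in\{0,\dots,H-1\}$. Both start at zero. In stage $v$:

- a step with $z\ne z_v^*$ resets $n$ to zero;
- a step with $z_v^*$ increments $n$ if $n<H-1$, and otherwise increments $y$;
- entering a new stage resets $n$ to zero.

Take $A$ to be the identity and $G_j=\{z_j^*\}$. For stage $v$, let $\Psi=y+n$ when $y<vm$, and $\Psi=y+H-1$ otherwise. Scores never fall, and this is a certificate of width one.

Let $d_v$ be the time from the first appearance of score $(v-1)m$ to the first appearance of a higher score. Then $d_v\ge H$. The best score rises by at most one per step, so the total time is at least $T+\sum_v(d_v-1)$.

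For $v\le J$, the configuration $z_v^*$ is independent of the history when stage $v$ is entered. Until the score rises, the algorithm acts as it would if no configuration worked in that stage. In that execution, at most $Bd/H$ configurations receive $H$ or more steps within time $d$. Hence

$$\Pr(d_v\le d\mid\text{history})\le\frac{Bd}{HC}.$$

So each of the first $J$ stages has $d_v>HC/(2B)$ with conditional probability at least $1/2$. The number of such stages stochastically dominates $\mathrm{Bin}(J,1/2)$, and is at least $J/2$ with probability at least $1/2$. On that event $\sum_vd_v\ge\max\{VH,JHC/(4B)\}$. Averaging over the draws gives a fixed problem with the same guarantee. ∎

**Proof of Theorem 5.** Since $C\ge2B$, some configuration $z^*$ is absent from the initial population with probability at least $1/2$. Work on that event.

Consider the following problem with parameter $\varepsilon\in(0,1]$. A step adds $1$ to the score under $z^*$, and $1-\varepsilon$ under any other configuration. However, the first $H-1$ steps after a change of configuration add nothing. The first configuration used from $\theta_0$ has no such delay.

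Let $A$ be the identity. Let $\Psi$ be the score minus the delay that remains if $z^*$ is used next. This is a one-stage certificate with $G_1=\{z^*\}$.

If $t_{\rm ready}\ge\frac12\sqrt{HT}$, take $\varepsilon=1$. Nothing improves before the first selection, so the time is at least $T+t_{\rm ready}$.

Otherwise take $\varepsilon=\min\{\frac12,(H-1)/(2t_{\rm ready})\}$. For $1\le u\le t_{\rm ready}$,

$$\max\{u-H+1,0\}<(1-\varepsilon)u .$$

An agent whose lineage has never changed configuration has score $(1-\varepsilon)n$ at time $n$. By the displayed inequality, a copy that changes configuration stays strictly behind such agents through the next selection. There are at most $q$ such copies, so that selection removes all of them.

By induction, every survivor has an unchanged lineage, and no score at time $n$ exceeds $(1-\varepsilon)n$. The time to target is at least $T/(1-\varepsilon)\ge T+\varepsilon T$, and

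$$\varepsilon T\ge\min\Big\{\frac T2,\frac{HT}{4t_{\rm ready}}\Big\}\ge\tfrac12\sqrt{HT}.\qquad∎$$
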